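# Partial Sampling Can Be Exponentially Slower than Full Sampling for Two-Stage Stochastic Linear Programs with Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CUPPS algorithm of Chen and Powell solves one sampled subproblem per stage in each iteration and builds its cuts from stored dual solutions. For every $s\ge1$ we construct a two-stage problem with four outcomes, eight linking variables, $O(s^3)$ variables and constraints in all, and $O(s)$-bit data. With probability at least $1-2^{-s}$, the lower bounds and trial solutions of CUPPS miss the optimal value by a factor of two or more for $2^s$ iterations. This holds however ties are broken, and also with a multicut master. If all four subproblems are solved instead, beginning at any of these iterations, the problem is solved exactly within $4s+6$ iterations with a single-cut master and within seven with a multicut master.

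**Keywords:** Stochastic programming; Cutting plane; Partial sampling; L-shaped method; Lower bound

## 1 Introduction

Stochastic linear programs with recourse are commonly solved by decomposition, with one subproblem for each outcome. Cutting-plane methods of this kind can be classified by how many subproblems they solve at a trial point.

*Full-sampling* methods solve all of them. The standard examples are the L-shaped method of Van Slyke and Wets [13] and the multicut method of Birge and Louveaux [2].

*Partial-sampling* methods solve only some. The CUPPS algorithm of Chen and Powell [4] solves one, chosen at random. It then assigns to every outcome the best dual solution stored so far, a device used earlier by Higle and Sen [5]. The resulting cut is valid but need not be tight. Other methods that skip subproblems have performed well in experiments (Blanchot et al. [3], Sugishita et al. [12]).

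Chen and Powell studied convergence with probability one, and Linowsky and Philpott [9] extended the analysis to a larger class. Philpott and Guan [11] removed an implicit independence assumption and obtained finite convergence. For stochastic dual dynamic programming, Lan [7], Zhang and Sun [14] and Leclère [8] give iteration bounds that are polynomial in the inverse accuracy when the state dimension is fixed. Lower bounds include Nemirovski's example for Kelley's method [10, Section 3.3.2] and the multistage examples in [14]. These concern methods that evaluate the whole objective, so they do not measure what is lost by skipping outcomes.

In this paper we show that the loss can be exponential. For each integer $s\ge1$ we construct a problem with the following properties, which include the assumptions of [4].

(P1) There are two stages and four outcomes, with probabilities $1/2,1/6,1/6,1/6$. Only the right-hand side is random.

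(P2) The feasible regions of both stages are nonempty and bounded.

(P3) Eight first-stage variables enter the second stage. There are $O(s^3)$ variables and constraints in all, and every number has $O(s)$ bits.

Our results for this problem are:

a) With probability at least $1-2^{-s}$, each of the first $2^s$ iterations of CUPPS has a lower bound at most half the optimal value and a trial solution costing at least twice that value.

b) The same is true if the master uses every cut that can be assembled from the stored dual solutions.

c) On the same event, a switch to full sampling at any of these iterations solves the problem within $4s+6$ iterations (single-cut) or seven iterations (multicut). Run from the beginning, full sampling always meets these bounds.

d) All of this holds however ties are broken in the master, the subproblems and the choice among stored dual solutions.

To our knowledge, this is the first superpolynomial separation between partial and full sampling. It rules out an iteration bound for CUPPS that is polynomial in the input length, even with fixed numbers of stages, outcomes and linking variables. The comparison concerns these instances, and we make no claim about the worst case of the full-sampling methods. The coefficients are exponentially large in $s$, and Remark 5.7 shows that poor scaling of this kind is unavoidable.

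Section 2 defines the algorithms and explains the idea. Section 3 gives the instances and Section 4 their basic properties. Section 5 follows the algorithms on them, and Section 6 concludes.

## 2 Core Idea and Comparison

We write a two-stage problem as

$$Q_1=\min_{x\in X}F(x),\qquad F(x)=c(x)+\sum_a p_aQ(x,\omega_a),$$

$$Q(x,\omega)=\min\{c_2^Tx_2\mid A_2x_2=\omega-Bx,\ x_2\ge0\}.$$

Here $x$ lists only the linking variables. The other first-stage variables are projected out, so $X$ is a polytope and $c$ is convex and piecewise linear.

Each algorithm keeps a *pool* $\mathcal D$ of dual solutions and a model $V\le F$. Iteration $k$ finds a minimizer $x^k$ of $V$ on $X$ and the bound $\hat Q^k=V(x^k)$. It then adds optimal dual solutions at $x^k$ to the pool. Under *partial sampling* it does so for one outcome, drawn independently from $(p_a)$. Under *full sampling* it does so for all outcomes.

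A *cut* is a function

$$c(x)+\sum_a p_a\pi_a^T(\omega_a-Bx),\qquad \pi_a\in\mathcal D,$$

and $V$ is the maximum of the cuts in the master. The *single-cut* master adds one cut per iteration, choosing each $\pi_a$ to maximize its term at $x^k$. The *multicut* master contains all cuts.

As in [4], the pool starts empty and the initial recourse bound is $-\infty$. Accordingly, $x^1$ is any minimizer of $c$ and $\hat Q^1=-\infty$. The problem is *solved* at iteration $k$ if $\hat Q^k=F(x^k)$.

With the single-cut master, partial sampling gives CUPPS and full sampling gives the L-shaped method. The multicut master with full sampling is the method of [2], with dual solutions shared among outcomes.

In our instances the outcomes form two groups, which take turns steering the master along an exponentially long path. At each point of the path, one group returns a *progress piece* that sends the master to the next point. The other group holds an *exit piece* that would lead to the optimum, but this piece is hidden under $4s+1$ steep local *walls*. Each draw from that group uncovers one wall and barely moves the trial point. Random draws alternate between the groups too often to uncover them all.

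The L-shaped method does uncover them all, because each of its cuts contains a wall and so fails to send it onward. The multicut method escapes differently. Three outcomes tilt their progress pieces in a variable $y$, and the tilts sum to zero. One or two of these pieces lead to $y=\pm1$, where there are walls. All three lead to $y=0$, where there are none.

The main difficulty is that the pool forgets nothing. Every old progress piece must lie below the current one at all later points, using only $O(s)$-bit numbers. Lemma 4.1 provides this.

## 3 The Instances

The linking variables are $x=(w_0,w_1,u_0,u_1,u_2,u_3,v,y)$. Subscripts of $w$ are read modulo 2 and those of $u$ modulo 4. We write $\alpha^\pm=\max\{\pm\alpha,0\}$, and $\mathbf e$ with a subscript denotes a unit vector.

**Step 1: Step lengths.** Let $\rho=2^{10}$, $n=50s+10$ and $N=2n\cdot2^s$. Divide the positive integers into consecutive blocks $e=1,2,\dots$ of length $2n$. Number the members of each block by offsets $t=-n,\dots,n-1$. Block $e$ has height $h_e=\rho^{25\nu(e)}$, where $2^{\nu(e)}$ is the largest power of two dividing $e$. For the index $j$ in block $e$ with offset $t$, put

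$$r_j=h_e\rho^{2n-|t|-t^-},\qquad m_j=10Uh_e\rho^{2n-|t|-t^+},\qquad D_j=m_jr_j,$$

where $U=r_1+\dots+r_{N+1}$. These are positive integers, and $D_j\ge10U$.

For $j\le0$ let $m_j=\bar u_j=0$. For $j\ge1$ let $\bar u_j=\bar u_{j-4}+r_j$. Finally, let $\ell_1=0$ and $\ell_{j+1}=\ell_j+D_j-2$.

**Step 2: Linear functions.** In this step congruences are modulo 2. Define

$$d_j=u_j-\bar u_jw_j,\qquad T_j=\sum_{1\le i\le j,\ i\equiv j}(m_i+1)d_i-d_j-d_{j-2},$$

$$G_j=v-T_j-T_{j+1}+m_jd_j+\ell_{j+1}(w_0+w_1)+w_j\qquad(j\ge0).$$

For $j\ge1$ their differences are

$$\beta_j=T_j-T_{j-2}=m_jd_j+d_{j-4},$$

$$\delta_j=G_j-G_{j-1}=m_jd_j-m_{j-1}d_{j-1}-\beta_{j+1}+(D_j-1)w_j+(D_j-3)w_{j+1}.\tag{1}$$

Let $\gamma_{-1}=\gamma_0=0$ and $\gamma_j=\gamma_{j-2}+\delta_j$, so that $G_j=G_0+\gamma_j+\gamma_{j-1}$. For $\sigma\in\{0,1\}$, with sums over $1\le j\le N$ and $j\equiv\sigma$, let

$$\varphi_\sigma=\sum(m_j+1)d_j^+,\qquad H_\sigma=\sum\delta_j^+,\qquad\Psi_\sigma=-u_\sigma-u_{\sigma+2}+\sum\beta_j^+.\tag{2}$$

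**Step 3: The path.** Let $\varphi=\varphi_0+\varphi_1$ and $\bar v=1+U\sum_{j=1}^N(m_j+1)$. Define

$$X_0=\{x\mid w\ge0,\ w_0+w_1=1,\ 0\le u_i\le Uw_i\ (0\le i\le3),\ |y|\le w_0,\ \varphi\le v\le\bar v\}.$$

For $1\le j<N$, the *station* $\bar x_j$ is the point of $X_0$ with $w_j=1$, $d_j=d_{j-2}=0$, $v=\varphi$ and $y=0$. The *sites* of index $j$ are $\bar x_j$ if $j$ is odd, and $\bar x_j\pm\mathbf e_y$ if $j$ is even.

**Step 4: Walls and exits.** Choose an integer $M\ge10$ of size $2^{O(s)}$ that bounds $|G_0|$, $\sum_{j=1}^N|\delta_j|$, $|\Psi_0|$ and $|\Psi_1|$ on $X_0$. Put

$$\kappa=10^{-3},\quad(\lambda_1,\lambda_2,\lambda_3)=\kappa(-18,6,12),\quad R=4s+1,\quad\Theta=100M,\quad\Lambda=20\Theta.$$

Let $\theta=\epsilon/(R+1)$, where $0<\epsilon\le1/2$ is fixed in Lemma 4.3. Define

$$\Pi_0=v-\Psi_0+4Mw_1+1-|y|,\qquad\Pi_1=v-\Psi_1+4Mw_0.$$

Let $E_\sigma$ be the maximum of the functions

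$$\Theta\big(1+2(w_{1-\sigma}-w_\sigma)\big),\qquad\Theta\big(1+10(w_{1-\sigma}-w_\sigma)\big),\qquad\Lambda3^{R-\mu}\big(\mu-\Pi_{1-\sigma}/\theta\big)\quad(\mu=1,\dots,R).$$

The first two are the *shallow* and *steep exits*. The affine pieces of the others are *walls*.

Outcome $a\in\{0,1,2,3\}$ is encoded by $\xi=\mathbf e_a\in\mathbb R^4$. Outcome 0 has probability $1/2$ and forms group 0. The other three form group 1. Let

$$f_0=\max\{H_0,E_0\},\qquad f_1=\max\Big\{H_1+\max_{b=1,2,3}\big(\lambda_by-\kappa(1-\xi_b)\big),\ E_1\Big\}.$$

**Step 5: The start.** Let $Z=\{\alpha\mathbf e_v\mid|\alpha|\le2\bar v\}$, $X=\operatorname{conv}(X_0\cup Z)$ and $\zeta=1-w_0-w_1$. Choose an integer $M_1\ge\Theta$ of size $2^{O(s)}$ that bounds the absolute values of $G_0$ and of all affine pieces of $f_0,f_1$ on $X\times[0,1]^4$. Put $K=8M_1$, $K'=4K$ and $K''=5K'\bar v$.

The instance has first-stage cost $c(x)=w_0+w_1+\kappa|y|$ and recourse function

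$$\begin{aligned}Q(x,\xi)=G_0+3K\zeta-w_0-w_1+\max\big\{&2(f_0-K\zeta)^++K'v-K''(1-\xi_0),\\&2(f_1-K\zeta)^+-K'v-K''\xi_0\big\}.\end{aligned}\tag{3}$$

A *piece of group $\sigma$* is an affine piece of $(f_\sigma-K\zeta)^+$. We name pieces by their restrictions to $\zeta=0$.

- The *progress piece* of even index $j$ is $\gamma_j$. An odd index $j\ge1$ has three variants, $\gamma_j+\lambda_by-\kappa(1-\xi_b)$.
- The zero pieces of groups 0 and 1 count as progress pieces of indices $0$ and $-1$.
- For a site $p$ of index $j$, let $\Pi_p=v-T_j+4Mw_{j+1}$, with $1-y(p)\,y$ added if $j$ is even. *Wall $(p,\mu)$* is $\Lambda3^{R-\mu}(\mu-\Pi_p/\theta)$.

On $X_0$, a progress piece of index $j$ is within $19\kappa$ of $\gamma_j$. At index $j$ we call group $j\bmod2$ the *own* group. The walls $(p,\mu)$ belong to the *other* group.

## 4 Preliminary Results

We first establish the inequalities behind the path, and then show that (3) comes from a small linear program.

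**Lemma 4.1** Let $J=\{j_1,j_1+4,\dots,j_2\}$ with $1\le j_1<j_2\le N$, and let $W=\max\{D_i\mid j_1<i<j_2,\ i-j_1\text{ odd}\}$. Then

$$\sum_{j,j'\in J,\ j<j'}m_jr_{j'}\le W/12.$$

**Proof:** Constant factors in $m$ and $r$ cancel. We may therefore take $m_j=h_e\rho^{-|t|-t^+}$, $r_j=h_e\rho^{-|t|-t^-}$ and $D_j=h_e^2\rho^{-3|t|}$.

Among consecutive blocks, the largest height $h^*$ occurs once and the height $h^*\rho^{-25i}$ occurs at most $2^i$ times. The heights other than $h^*$ thus sum to at most $4\rho^{-25}h^*$.

*Pairs in one block.* Let the block have height $h$, and let the offsets of $J$ in it run from $t'$ to $t''\ge t'+4$. If $t''\le0$, these pairs contribute at most

$$(2h\rho^{t''-4})(2h\rho^{2t''})\le4W/\rho,$$

by comparison with the offset $t''-1$. If $t'\ge0$, the offset $t'+1$ gives the same bound. Only the first and last blocks can be of these two kinds.

If $t'<0<t''$, then $W\ge h^2\rho^{-3}$. Each pair of offsets has absolute values summing to some $d\ge4$. There are at most $2d$ pairs for each $d$, and each contributes at most $h^2\rho^{-d}$. Their total is at most $9h^2\rho^{-4}$. Blocks of this third kind are consecutive, so together they contribute at most $18W/\rho$. All pairs within blocks therefore contribute at most $26W/\rho$.

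*Pairs in different blocks.* For each block except the last, let $A_e$ be the sum of $m_j$ over its members in $J$. For each block except the first, let $B_e$ be the corresponding sum of $r_j$. We must bound $\sum_{e<e'}A_eB_{e'}$. Always $A_e,B_e\le2h_e$. Every interior block has $W\ge h_e^2\rho^{-3}$, so the numbers $2h_e$ of the interior blocks sum to at most $4\rho^{3/2}\sqrt W$.

Let the first block have height $h$, and let $\tau$ be the positive part of the offset of $j_1$. Its sum $A$ is at most $2h\rho^{-2\tau}$. If $\tau<n-1$, then $W\ge h^2\rho^{-3(\tau+1)}$, so $A\le2\rho^{(3-\tau)/2}\sqrt W$. If $\tau=n-1$, then $W\ge\rho^{-3n}$ and $h\le\rho^{n/2-5}$ give $A\le2\rho^{-3}\sqrt W$.

Hence $A\le2\rho^{3/2}\sqrt W$ always, and $A\le2\rho^{-5/2}\sqrt W$ if $\tau\ge8$. The same bounds hold for $B$ in the last block, with $\tau$ the negative part of the offset of $j_2$ and with $\tau=n$ as the boundary case.

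It follows that $\sum A_e$ and $\sum B_e$ are at most $6\rho^{3/2}\sqrt W$. Discarding each end block with $\tau\ge8$ removes at most $24W/\rho$ in total. The remaining blocks are consecutive and satisfy $W\ge h_e^2\rho^{-24}$. They contribute at most

$$4\sum_{e<e'}h_eh_{e'}\le4(4\rho^{-25}h^*)(2h^*)\le32W/\rho.$$

The grand total is at most $82W/\rho<W/12$. ∎

**Lemma 4.2** Let $1\le j<N$.

(a) On $X_0$,

$$v-T_j\ge|d_j|+|d_{j-2}|,\qquad G_{j-1}-\ell_j\ge(v-\varphi)+|d_j|+|d_{j-2}|+w_{j-1}.$$

Both left sides vanish at $\bar x_j$. In particular $0\le\ell_j\le2M$.

(b) Let $1\le i\le N$ have the parity of $j$. Then $\delta_i(\bar x_j)$ and $\beta_i(\bar x_j)$ are at least $1$ if $i\le j$, and at most $-1$ if $i>j$.

(c) Let $i\in\{j-2,j-1,j\}$, and let $-1\le i'<i$ have the parity of $i$. Then $\gamma_i(\bar x_j)\ge\gamma_{i'}(\bar x_j)+1$.

**Proof:** (a) Let $\sigma=j\bmod2$. With sums over indices of that parity,

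$$\varphi_\sigma-T_j=\sum_{j<i\le N}(m_i+1)d_i^++\sum_{1\le i\le j}(m_i+1)d_i^-+d_j+d_{j-2}\ \ge\ d_j^++m_jd_j^-+|d_{j-2}|.$$

Here we used $d_i\ge0$ for $i\le0$, so the inequality also holds for $j=0$. It gives the first claim. For the second, apply it to $j$ and $j-1$ in

$$G_{j-1}-\ell_j=(v-\varphi)+(\varphi_\sigma-T_j)+(\varphi_{1-\sigma}-T_{j-1}+m_{j-1}d_{j-1})+w_{j-1}.$$

At $\bar x_j$, the $d_i$ of the opposite parity vanish. Those of parity $\sigma$ are nonnegative for $i\le j$ and nonpositive for $i\ge j-2$. So both left sides vanish there.

(b) By (1), $\delta_i=m_id_i+D_i-1$ at $\bar x_j$. If $i\le j$, then $d_i\ge0$ and $d_{i-4}\ge r_i$. If $i>j$, then $d_i\le-r_i$ and $d_{i-4}\le0$. Substitution gives both claims.

(c) For $i\ne j-1$ this follows from (b). For $i=j-1$, let $l$ range over $i'+2,i'+4,\dots,j-1$. At $\bar x_j$, equation (1) gives

$$\gamma_{j-1}-\gamma_{i'}=\sum_l\big(D_l-3-d_{l-3}-m_{l-1}d_{l-1}-m_{l+1}d_{l+1}\big).$$

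For $g=l\pm1$, the value $d_g(\bar x_j)$ is the sum of $r_{g'}$ over $g<g'\le j$ with $g'\equiv g\pmod4$. The positive indices $g$ form at most two progressions modulo 4, and each index occurs at most twice. By Lemma 4.1, the terms $m_gd_g$ total at most $\frac4{12}\sum_lD_l$. Since $d_{l-3}\le U$ and $D_l\ge10U$, the difference is at least $\sum_l(\frac23D_l-3-U)\ge1$. ∎

Consider a function

$$C=G_{j-1}+\kappa|y|+\lambda y-o,\qquad|\lambda|\le18\kappa,\quad0\le o\le\kappa.$$

We call $C$ a *guide* in two cases. If $j$ is odd or $\lambda=0$, its *target* is $\bar x_j$. If $j$ is even and $|\lambda|\ge2\kappa$, its target is the site $\bar x_j-\operatorname{sign}(\lambda)\mathbf e_y$.

Choose a radius $\epsilon_1=2^{-O(s)}\le10^{-3}$ over which every $\delta_i$, $\beta_i$, $\gamma_i$ ($i\le N$) and every $\Pi_p$ changes by less than $1/4$. A point of $X_0$ is *near* $p$ if it is within this radius of $p$. Distances are in the maximum norm.

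**Lemma 4.3** One can choose $\epsilon=2^{-O(s)}$ so that the following hold for every station or site $p$, of index $j$.

(a) A guide $C$ with target $p$ has $p$ as its only minimizer on $X_0$, and $\ell_j-1<C(p)\le\ell_j$. Every $x\in X_0$ with $C(x)\le C(p)+\epsilon$ is near $p$.

(b) Near $p$, we have $\gamma_i\ge\gamma_{i'}+1/2$ for the pairs in Lemma 4.2(c). Every wall $(p',\mu)$ with $p'\ne p$ is at most $-\Lambda$ there.

(c) Near $p$, the only maximal piece for an outcome $a$ of the own group is the progress piece of index $j$, in variant $a$ if $j$ is odd.

(d) Suppose $p$ is a site, $x$ is near $p$, and $|\Pi_p(x)/\theta-\mu|\le1/4$ for an integer $0\le\mu\le R$. The only maximal piece of the other group at $x$ is wall $(p,\mu+1)$ if $\mu<R$, and the steep exit if $\mu=R$. At a station of even index, it is the steep exit.

(e) At points of $X_0$ with $|w_0-w_1|\le1/4$, all walls are negative and only exits are maximal.

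**Proof:** (a) If $j$ is odd, then $|\lambda y|\le18\kappa w_0$ and $|y|\le w_0$. If $j$ is even, then $\kappa|y|+\lambda y$ grows at rate at least $\kappa$ as $y$ moves away from $y(p)$ in $[-1,1]$. In both cases Lemma 4.2(a) gives the bounds on $C(p)$ and

$$C(x)-C(p)\ge\kappa\big[(v-\varphi)+|d_j|+|d_{j-2}|+w_{j-1}+|y-y(p)|\big].$$

The two $u$-coordinates of the opposite parity are at most $Uw_{j-1}$, and $\varphi$ has Lipschitz constant $2^{O(s)}$. So $\|x-p\|_\infty$ is at most $2^{O(s)}$ times the bracket. This fixes $\epsilon$.

(b) The first claim follows from Lemma 4.2(c). Lemma 4.2(a) and the definition of $\Pi_{p'}$ give $\Pi_{p'}(p)\ge1$. Hence $\Pi_{p'}\ge1/2\ge(R+1)\theta$ near $p$, which gives the second claim.

(c) and (e) If $w_\sigma\ge3/8$, then $\Pi_{1-\sigma}\ge M/2$, so every wall of group $\sigma$ is negative. In case (e), both shallow exits are at least $50M$, while the terms containing $H_\sigma$ are at most $M+1$.

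In case (c), the exits of the own group $\sigma$ are negative. By Lemma 4.2(b), $H_\sigma=\gamma_j>3/4$ in a neighborhood of the point. For odd $j$ we have $|y|\le10^{-3}$, so the penalty $\kappa$ makes variant $a$ strictly best.

(d) By Lemma 4.2(b), $\Psi_\sigma=T_j$ and hence $\Pi_\sigma=\Pi_p$ around $x$. Write $\Pi_p(x)/\theta=\mu+\eta$. Wall $(p,\mu+i)$ has value $\Lambda3^{R-\mu}3^{-i}(i-\eta)$. Since $|\eta|\le1/4$, the unique maximum over integers $i$ is at $i=1$.

If $\mu<R$, that wall is at least $15\Theta$, while exits are at most $11\Theta$. If $\mu=R$, all walls are at most $5\Theta$, while the steep exit exceeds $10\Theta$ and all remaining pieces are at most $3\Theta$. At a station of even index, $\Pi_0=1$, so the walls are negative. ∎

The next proof uses the folding device of Ben-Tal and Nemirovski [1], developed by Kaibel and Pashkovich [6].

**Lemma 4.4** The instance is a stochastic linear program satisfying (P1)–(P3). Every optimal dual solution at $(x,\mathbf e_a)$, with $x\in X$, defines an affine function of $(x,\xi)$ that supports (3) there.

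**Proof:** We first represent the sums (2). Let $L_1,\dots,L_k>0$ satisfy $L_i\ge L_1+\dots+L_{i-1}$, and put

$$\Gamma_k(\alpha,\eta)=\sum_{\chi\in\{\pm1\}^k}\Big|\alpha+\eta\sum_i\chi_iL_i\Big|.$$

This function is convex and even in each argument, hence nondecreasing in $|\alpha|$ and $|\eta|$. For $\alpha,\eta\ge0$, the expressions with $\chi_k=1$ are nonnegative. Therefore

$$\Gamma_k(\alpha,\eta)=\min_{\alpha'\ge|\alpha|,\ \eta'\ge|\eta|}\big\{2^{k-1}(\alpha'+\eta'L_k)+\Gamma_{k-1}(\alpha'-\eta'L_k,\eta')\big\}.$$

This describes the epigraph with $O(k+1)$ variables and inequalities.

Let $S(e)=h_1+\dots+h_e$. Then $S(e)$ is the sum of $S(2^i)$ over the nonzero binary digits of $e$, and $S(2^i)>\sum_{i'<i}S(2^{i'})$.

Treat the blocks $1$, $2^s-1$ and $2^s$ term by term. For any other block $e\le2^s$, let $\nu$ be the largest of $\nu(e-1),\nu(e),\nu(e+1)$. Write $e=e_0+2^{\nu+1}g$ with $|e_0-2^\nu|\le1$. This partitions these blocks into at most $3s$ classes. In each class, $g$ ranges over $0\le g<2^{s-\nu-1}$ and the heights $h_{e-1},h_e,h_{e+1}$ are constant.

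Fix a class and an offset, and let $j$ be the resulting index. The numbers $m_{j-1},m_j,m_{j+1},D_j$ do not depend on $g$. Since $4$ divides $2n$, each of $\bar u_{j-4},\dots,\bar u_{j+1}$ is an affine function of $S(2^{\nu+1}g)$. The corresponding terms of each sum in (2) thus have the form

$$\big(\alpha(x)+\eta(x)S(2^{\nu+1}g)\big)^+$$

with $\alpha$ and $\eta$ linear. Write the digits of $g$ as $(1+\chi_i)/2$ and use $z^+=(z+|z|)/2$. The sum over $g$ becomes a linear function plus half of one function $\Gamma_k$, with $k\le s$ and linear arguments. There are $O(s^2)$ classes and offsets, so the total size is $O(s^3)$, with $O(s)$-bit coefficients.

The function (3) is built from (2) and $|y|$ by maxima, nonnegative combinations and addition of affine functions. It is therefore the value of a linear program in which $(x,\xi)$ enters only the right-hand side.

Since $\varphi$ is positively homogeneous, $X$ is described by $w\ge0$, $\zeta\ge0$, the bounds on $u$ and $y$ in Step 3, and

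$$\varphi\le v'\le\bar v(w_0+w_1),\qquad|v-v'|\le2\bar v\zeta.$$

Bound all auxiliary variables by $2^{O(s)}$, loosely enough that no value changes on a neighborhood of $X\times[0,1]^4$. Translations and slack variables then give standard form. The last assertion follows from linear programming duality on that neighborhood. ∎

## 5 Behavior of the Algorithms

Lemma 5.1 handles the first iterations. Lemmas 5.2 and 5.3 follow the path, and Lemma 5.4 shows how an exit ends the run. Whenever we use a dual solution below, the maximal piece is unique. By Lemma 4.4 we may then identify the dual solution with that piece.

**Lemma 5.1** We have $|Q_1-2\Theta|\le M$. Until both groups have been sampled, $\hat Q^k<0$, $F(x^k)\ge10\Theta$, and only zero pieces enter the pool. Afterwards all trial points lie in $X_0$, and only cuts of the form

$$\kappa|y|+G_0+\psi_0+\tfrac13(\psi_1+\psi_2+\psi_3)\tag{4}$$

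matter, where $\psi_a$ is a pooled piece of the group of $a$, evaluated at $\xi=\mathbf e_a$. The first such cut is $G_0+\kappa|y|$.

**Proof:** By the choice of $K''$, for each outcome every affine term of (3) from the wrong group lies below the term given by the zero piece of its own group, throughout $X$. The terms $\pm K'v$ cancel in expectation.

The minimizers of $c$ form $Z$, where only zero pieces are maximal. While only group $\sigma$ has been sampled, the model is

$$\kappa|y|+G_0+3K\zeta+(-1)^\sigma K'v-K''/2.$$

By the choice of $K'$, its minimum is negative and is attained only in $Z$. Once both groups have been sampled, the cut $\kappa|y|+G_0+3K\zeta$ dominates this model, and pieces of the wrong group are never best.

Every cut that uses the correct groups is at most $3M_1+1$ on $X_0$ and at least $K-3M_1=5M_1$ on $Z$. It is affine on each segment from $X_0$ to $Z$. Hence the model, and likewise $F$, is minimized only on $X_0$, where these cuts take the form (4).

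The shallow exits sum to $2\Theta$, so $F\ge2\Theta-M$ on $X_0$. By Lemma 4.3(e), $F\le2\Theta+M$ where $w_0=w_1=1/2$ and $y=0$. ∎

Let $p$ be a site of index $j$, and let $0\le\mu\le R$. The algorithm is in *state $(p,\mu)$* if the following hold.

(S1) The pool contains only progress pieces of index at most $j$, walls of sites of smaller index, and the walls $(p,1),\dots,(p,\mu)$. It contains a progress piece of each index below $j$.

(S2) One cut of the master is a guide $C$ with target $p$. Near $p$, no cut of the master that uses only progress pieces exceeds $C$.

(S3) If $\mu\ge1$, some cut of the master assigns progress pieces to the own group and wall $(p,\mu)$ to all of the other group.

The start described in Lemma 5.1 ends in state $(\bar x_1,0)$.

**Lemma 5.2** In state $(p,\mu)$, every minimizer $x$ of $V$ is near $p$ and satisfies $V(x)\le\ell_j+\epsilon$ and $|\Pi_p(x)/\theta-\mu|\le1/4$.

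**Proof:** Consider a point near $p$ with $\Pi_p\ge(\mu+\frac14)\theta$. By Lemma 4.3(b), every pooled wall is at most $-\Lambda/4$ there. A cut using a wall is then at most $4M-\Lambda/12<-1$, whereas $C>-1$. By (S2), $V=C$ at such points.

The point $p+\epsilon\mathbf e_v$ is one of them, so $\min V\le C(p)+\epsilon$. Since $V\ge C$, Lemma 4.3(a) shows that $x$ is near $p$ and $V(x)\le\ell_j+\epsilon$.

If $\Pi_p(x)>(\mu+\frac14)\theta$, a small step toward $p$ lowers $V=C$, which is impossible. If $\mu\ge1$ and $\Pi_p(x)<(\mu-\frac14)\theta$, the cut in (S3) exceeds $\Lambda/4-3M>\ell_j+\epsilon$, which is also impossible. For $\mu=0$ use $\Pi_p\ge0$. ∎

**Lemma 5.3** Suppose the algorithm is in state $(p,\mu)$ with $\mu<R$ and $j<N-1$.

(a) A draw from the other group leads to state $(p,\mu+1)$. So does a full-sampling iteration with the single-cut master.

(b) In a run with partial sampling, a draw from the own group either preserves the state or leads to a state $(p',0)$ of index $j+1$. The latter happens at the first such draw at index $j$ for the multicut master, and by the second for the single-cut master.

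**Proof:** (a) By Lemmas 5.2 and 4.3(d), wall $(p,\mu+1)$ enters the pool and is best for every outcome of the other group. The best pooled pieces of the own group are progress pieces, by Lemma 4.3(b) and (c). Every new cut uses the new wall, so (S1)–(S3) hold.

(b) By Lemma 4.3(c), a progress piece of index $j$ enters the pool. At the trial point $x$, each outcome of the own group prefers a piece of index $j$. Each outcome of the other group prefers a piece of index $j-1$ or wall $(p,\mu)$. Indeed, older progress pieces lose by at least $1/2-38\kappa$, and all other pooled walls are at most $-\Lambda/4$.

Suppose the single-cut master uses the wall for some outcome. Then the state is preserved. From now on, while the index remains $j$, the master contains a cut with pieces of index $j$ for the own group, and with pieces of index $j-1$ or the *latest* wall for the other group. This persists because each new wall enters through such a cut.

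At the second draw from the own group, suppose the latest wall had value at least $\gamma_{j-1}(x)-19\kappa$ at the trial point $x$. The cut just described would give

$$V(x)\ge G_j(x)-38\kappa\ge\ell_{j+1}-38\kappa>\ell_j+\epsilon,$$

contrary to Lemma 5.2. So no outcome uses a wall at the second draw.

By the stated time, then, either master receives a cut made only of pieces of indices $j$ and $j-1$. It has the form $C'=G_j+\kappa|y|+\lambda y-o$.

If $j$ is even, $C'$ is a guide with target $p'=\bar x_{j+1}$. If $j$ is odd, at most two variants of index $j$ are pooled. Then $\lambda$ is some $\lambda_a$, or

$$\lambda=(2\lambda_a+\lambda_b)/3=(\lambda_a-\lambda_{b'})/3,\qquad\{a,b,b'\}=\{1,2,3\}.$$

In both cases $|\lambda|\ge2\kappa$, so $C'$ is again a guide whose target $p'$ is a site.

It remains to check (S2) near $p'$. In the single-cut master, the earlier cuts without walls are guides built on $G_i$ with $i<j$. Lemma 4.3(b) gives $G_j\ge G_i+1/2$ near $p'$, so they lie below $C'$. In the multicut master, the pool has exactly one progress piece of each index. By the same lemma, those of indices $j$ and $j-1$ are the largest in their groups. ∎

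**Lemma 5.4** Suppose the pool consists of progress pieces, walls, and the steep exit $\psi$ of group $1-\sigma$. For the single-cut master, suppose exactly one cut uses $\psi$, assigning it to all of that group and progress pieces to group $\sigma$. Let $V'$ be the maximum of the cuts of the master that do not use $\psi$. If $V'$ dominates a guide and all its minimizers have $w_\sigma>1/2$, then full sampling solves the problem within three more iterations.

**Proof:** Put $\Delta=w_\sigma-w_{1-\sigma}$, so $\psi=\Theta(1+10\Delta)$. Either master has a cut that is at least $\psi-3M$ on $X_0$. Where $\Delta=-1/4$, the walls and $\psi$ are negative, so $V\le4M$. The next trial point $x$ therefore has $\psi(x)\le7M$. This gives $\Delta(x)<0$, so $x$ does not minimize $V'$.

If $\psi(x)<-4M$, then $V=V'$ around $x$. For the multicut master this is because the zero piece exceeds $\psi$. For the single-cut master, the cut using $\psi$ is below $-1$ and hence below the guide. Then $x$ would minimize the convex function $V'$, a contradiction. Thus $-0.104\le\Delta(x)<0$.

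By Lemma 4.3(e), on the slab $|\Delta|\le1/4$ we have

$$F=\kappa|y|+G_0+2\Theta+8\Theta|\Delta|.\tag{5}$$

The iteration at $x$ adds the branch of (5) containing $-8\Theta\Delta$. Every later trial point has $V\le Q_1\le2\Theta+M$. This branch and the bound $V\ge\psi-3M$ then force $-1/400\le\Delta\le0.104$.

If the second trial point has $\Delta\le0$, then $V=F$ there. Otherwise the other branch is added, after which $V=F$ on the slab and hence at the third trial point. ∎

Let $\mathcal E$ be the event that, among the first $2^s$ draws, no $2s+1$ consecutive draws belong to the same group. A union bound gives $\Pr(\mathcal E)\ge1-2^s2^{-2s}=1-2^{-s}$.

**Theorem 5.5** Apply partial sampling to the instance of Section 3, with either master and arbitrary tie-breaking. On the event $\mathcal E$,

$$\hat Q^k\le Q_1/2\quad\text{and}\quad F(x^k)\ge2Q_1>0\qquad\text{for all }k\le2^s.$$

**Proof:** Lemma 5.1 covers the start. After it, Lemma 5.3 applies inductively. The index grows by at most one per iteration, so it stays below $N-5$. At each index, the draws from the other group form at most two runs, so $\mu\le4s<R$.

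By Lemma 5.2, $\hat Q^k\le3M$ and $x^k$ is near a site. The steep exit of the other group then gives $F(x^k)\ge10\Theta=1000M$. Finally, $199M\le Q_1\le201M$. ∎

**Theorem 5.6** In the setting of Theorem 5.5, suppose $\mathcal E$ holds and full sampling is used from some iteration $k\le2^s$ onward. The problem is then solved within $4s+6$ full-sampling iterations with the single-cut master, and within seven with the multicut master. For $k=1$ the event $\mathcal E$ is not needed.

**Proof:** Consider first the single-cut master. At most one iteration completes the start. By Lemma 5.3(a), at most $R$ more lead to a state $(p,R)$. The next iteration finds the steep exit, by Lemma 4.3(d). Lemma 5.2 places all minimizers of the preceding model near $p$, so Lemma 5.4 applies. The total is at most $1+R+1+3=4s+6$.

For the multicut master, at most one iteration leads to a state with odd index $j$ and $\mu<R$. Either it completes the start, or it adds a wall and the progress piece at an even index, with the same effect as in Lemma 5.3.

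We use the following consequence of Lemma 4.3(a) and (b). Suppose the pooled progress pieces and walls have indices at most $i$, and all progress pieces of indices $i$ and $i-1$ are pooled. Then the model without exits dominates the guide $G_i+\kappa|y|$, because $\lambda_1+\lambda_2+\lambda_3=0$. It equals this guide at $\bar x_{i+1}$, which is therefore its only minimizer.

The next three iterations are now determined.

1. The first collects a wall and all three variants of index $j$.
2. The second takes place at the even station $\bar x_{j+1}$. It collects $\gamma_{j+1}$ and the steep exit of group 1.
3. That exit is negative at $\bar x_{j+2}$, so the third takes place there. It collects a wall and all three variants of index $j+2$.

The model without the exit is now minimized only at $\bar x_{j+3}$, where $w_0=1$. Lemma 5.4 applies, and the total is at most $1+3+3=7$. ∎

For $k=1$, the cuts needed in the multicut argument assign to each outcome one of its own dual solutions. The bound of seven therefore also holds for the method of [2] without sharing.

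**Remark 5.7** Consider any two-stage problem whose $n_1$ linking variables range in a cube of side $D$. Let $L$ be a Lipschitz constant, in the maximum norm, for the recourse functions and for the affine functions given by the returned dual solutions. The expected number of CUPPS iterations with $F(x^k)-\hat Q^k>\eta$ is at most $\lceil3LD/\eta\rceil^{n_1}\sum_a1/p_a$.

**Proof:** We adapt the covering argument in [7]. Divide the cube into cells of side at most $\eta/(3L)$. Suppose every outcome has been drawn at a trial point in some cell, and let $x'$ be the last of these points. For every feasible $x$ in the cell, the recourse part of the cut built at $x'$ is at least $\sum_ap_aQ(x,\omega_a)-2\eta/3$ at $x'$. It loses at most $\eta/3$ on moving to $x$. So later visits to the cell have gap at most $\eta$. The expected number of visits needed to draw every outcome is at most $\sum_a1/p_a$. ∎

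Our instances have $LD/Q_1=2^{O(s)}$. For eight linking variables and the probabilities in (P1), the worst-case expected number of CUPPS iterations needed to reach gap $\eta$ thus lies between two positive powers of $LD/\eta$, once this ratio is large. No bound polynomial in $\log(LD/\eta)$ is possible.

## 6 Conclusions

Partial sampling reduces the number of subproblems in an iteration by a factor equal to the number of outcomes. We have shown that it can multiply the number of iterations by an exponential factor, already with two stages, four outcomes and eight linking variables. Neither a better tie-breaking rule nor a master containing every available cut prevents this, while a short period of full sampling solves the same instances.

We have not optimized the dimension or the exponent, which is very small when expressed in terms of accuracy. The analysis does not cover regularized masters, or rules that keep drawing an outcome for as long as it yields new dual solutions. Whether such a rule gives a polynomial bound in fixed dimension is a natural next question.
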